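# The capacity of normalized odor representations and the cost of varying odor size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global inhibition makes the neural representation of an odor independent of its intensity. For random receptor arrays, it also makes large mixtures hard to tell apart. Whether better receptors could avoid this has been unclear. Here, we maximize the transmitted information over all arrays of linear receptors with non-negative sensitivities. We work in a limit of many receptor types and sparse odors with many independent, identically distributed ligands. For odors of one typical size, we reduce the capacity to a problem for a single channel. For equal ligand concentrations and a sharp threshold at $\alpha$ times the mean excitation, it is one bit per channel up to $\alpha=1/\ln 2$ and the binary entropy of $e^{-1/\alpha}$ beyond. If the information is instead averaged over a diverging range of logarithmic odor sizes, the capacity is exactly $\min(1,1/\alpha)$ bits per channel for the sharp threshold. It is zero for every continuous, saturating gain function with finitely many output levels. In the sharp case with $\alpha>1$, arrays that are optimal over such a range and have no dominant ligands must be heterogeneous.

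## I. Introduction

Natural odors are mixtures whose intensity and number of components both vary widely. The olfactory system deals with the intensity by global inhibition, which compares the excitation of each receptor type with that of the whole array [1]. It is much less clear how it deals with the number of components. Large mixtures tend to smell alike [2], which could reflect either the receptors that animals happen to have or a limit of normalization itself.

Zwicker introduced a minimal model in which this question can be posed [3]. Using simulations and approximations for random log-normal sensitivities, he found that large odors activate few channels and that differences between receptor types reduce the information. He proposed that optimal arrays activate all channels equally often. He also suggested that further mechanisms, such as a size-dependent threshold, are needed to discriminate odors of all sizes. Deciding these proposals requires bounds that hold for every sensitivity matrix.

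Earlier work does not give such bounds. Without inhibition, sparse random matrices perform well when their density is tuned to the odor size [4, 5], and numerical optimization of non-linear receptors also gives sparse matrices [6]. Receptor abundances have been optimized for given sensitivities [7], and rank-based codes have been studied for random arrays [8]. The closest rigorous results are the recovery thresholds for group testing and one-bit measurements [9, 10], where no shared threshold couples the channels. In group testing, it is also known that a pool is informative about the number of positive items only within a limited range of that number [11].

In this paper, we determine the capacity of the model for large arrays, both at one odor size and across sizes. We find that:

1. With a continuous, noisy gain function, no array keeps a positive information per channel across an unbounded range of sizes. In this setting, a further mechanism is indeed necessary, but bounded adjustments of the inhibition strength do not suffice.
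2. With a perfectly sharp threshold, a single array does suffice. Under significant inhibition and without dominant ligands, an optimal one must leave a fixed fraction of its channels nearly silent.

## II. Model of the Olfactory System

We use the model of Ref. [3] with a general gain function. An odor is a vector $\boldsymbol c=(c_1,\dots,c_L)$ of independent ligand concentrations. Each ligand is present with probability $p$, so the mean odor size is $s=pL$. The concentration of a present ligand is distributed as a random variable $\chi>0$ with

$$\mathbb E\chi=1,\qquad m=\mathbb E\chi^2<\infty,\qquad \mathbb E|\ln\chi|<\infty .$$

This covers log-normal concentrations and equal concentrations, $\chi=1$.

The array has $N$ channels with arbitrary sensitivities $S_{ni}\ge0$. The excitations and the threshold are

$$e_n=\sum_i S_{ni}c_i,\qquad \gamma=\frac{\alpha}{N}\sum_n e_n=\sum_i v_ic_i ,\tag{1}$$

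where $\alpha>0$ is the inhibition strength and $v_i=\frac\alpha N\sum_nS_{ni}$ is the *potency* of ligand $i$. We write $x_n=e_n/\gamma$, with $0/0=0$.

Given the odor, the activities $a_n$ are drawn independently from probability vectors $G(x_n)$ on a finite set $A$. We consider two kinds of gain function $G$:

- The **sharp** gain of Ref. [3] gives $a_n=1$ if $x_n>1$ and $a_n=0$ otherwise.
- A **smooth** gain is continuous on $[0,\infty)$ and has a limit at infinity. An example is a neuron whose firing probability is a sigmoidal function of $x_n$.

For a given matrix $S$, let $I(p)$ be the mutual information between $\boldsymbol c$ and $\boldsymbol a$, in bits. For a range of sizes with ratio $R=p_+/p_->1$, we use the average

$$\bar I=\frac1{\ln R}\int_{p_-}^{p_+}I(p)\,\frac{dp}{p}.\tag{2}$$

We let $N\to\infty$ with $\alpha$, $G$, and the law of $\chi$ fixed. Unless stated otherwise, $L$ and $p$ vary such that

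$$\text{(A)}\quad p\to0,\ \ \ln(1/p)=o(N),\qquad\qquad\text{(B)}\quad N=o\big(s\ln(1/p)\big).$$

Thus, a single ligand carries much less information than the array could transmit, while the whole odor carries much more. Together, the conditions imply $s\to\infty$. For a range of sizes, we impose them at both ends, and they then hold in between. An example is $L=N^3$ with $N\le s\le N^2$.

We write $H$ for entropy, $H_2$ for the binary entropy function, and $\bar H(q)=H_2(\min\{q,\frac12\})$.

## III. Results

All proofs are given in the Supporting Information (SI).

### A. A single channel determines the capacity at one odor size

Let $\mathcal X$ be the set of random variables

$$X=b+\sum_{j=1}^{\Pi}w_j\chi_j .\tag{3}$$

Here, $b\ge0$ is a constant, $\Pi$ is Poisson distributed with any mean $\lambda\ge0$, the $w_j>0$ share a law with finite support, and the $\chi_j$ are copies of $\chi$. All these variables are independent. Equation 3 describes a receptor with a non-specific response $b$ and specific responses to a few ligands. Such a channel transmits

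$$J(X)=H\big(\mathbb E\,G(X)\big)-\mathbb E\,H\big(G(X)\big).$$

We define $h(u)=\sup\{J(X):X\in\mathcal X,\ \mathbb EX\le u\}$ and denote by $\hat h$ its least concave majorant on $[0,\infty)$.

**Theorem 1.** *For the sharp gain and for every smooth gain, under (A) and (B),*

$$\frac1N\sup_S I(p)\;\longrightarrow\;C(\alpha):=\hat h(1/\alpha).\tag{4}$$

*The upper bound requires only (A).*

Global inhibition thus acts as a budget of $1/\alpha$ on the mean excitation per channel. The main obstacle in the proof is that potent ligands can make the threshold fluctuate strongly and correlate all channels. We show that, for any matrix, revealing $o(N)$ bits about the odor nearly removes these fluctuations.

For the sharp gain, the capacity can be bounded explicitly. For equal concentrations, it can be evaluated and also tells us which mixtures can be decoded.

**Theorem 2.** *Consider the sharp gain.*

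*(a) For every admissible law of $\chi$,*

$$\min\{1,1/\alpha\}\;\le\;C(\alpha)\;\le\;\bar H\big(1-e^{-1/\alpha}\big).\tag{5}$$

*The upper value is attained for equal concentrations. The lower value is the limit for log-normal concentrations as their variability diverges.*

*(b) Let the concentrations be equal. In place of (A) and (B), assume $p\to0$, $s\to\infty$, and $s\log_2(1/p)/N\to r\in(0,\infty)$. If $r<C(\alpha)$, some array and decoder identify the ligands of the odor with an expected number of errors $o(s)$. If $r>C(\alpha)$, none does.*

For equal concentrations, inhibition therefore costs nothing to leading order up to $\alpha=1/\ln2\approx1.44$. Even $\alpha=4$ leaves $0.76$ bits per channel. In contrast, sensitivities drawn independently from a fixed log-normal law give $x_n\to1/\alpha$ by the law of large numbers, so their information per channel vanishes for all $\alpha>1$. The upper bound in Eq. 5 uses Ling's recent proof of Samuels' conjecture [12].

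### B. Coding all odor sizes requires a sharp threshold

The arrays used for Theorem 1 are tuned to the odor size. We next ask what one array can achieve across sizes.

**Theorem 3.** *Under (A) and (B), if $R\to\infty$, then*

$$\frac1N\sup_S\bar I\;\longrightarrow\;\begin{cases}\min\{1,1/\alpha\}&\text{for the sharp gain,}\\[2pt]0&\text{for every smooth gain.}\end{cases}\tag{6}$$

*The lower bound for the sharp gain holds for any $R>1$. The limit for smooth gains remains zero if $\alpha$ is any measurable function of $s$ with values in a fixed compact subset of $(0,\infty)$.*

These limits do not depend on the concentration law. The supremum includes sparse, heavy-tailed, and hierarchical matrices.

To see why sizes compete, consider a single entry $S_{ni}$. In small odors, ligand $i$ is rarely present. In large odors, its effect is small compared with the threshold. Each entry thus matters only in a limited window of sizes. Because the same entries set the threshold, their contributions to the truncated variance of the normalized excitations, integrated over $\ln s$, total at most $2/\alpha$ per channel (Lemma 1 in the SI).

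At most sizes, the normalized excitations are therefore almost constant once the most potent ligands are known. A smooth gain cannot resolve what remains. A sharp gain can, but only in channels that sit at the threshold, and there is room for about $N/\alpha$ of these.

### C. Optimal arrays for broad size ranges are heterogeneous

We finally describe the optimal arrays for the sharp gain. The *load* $u_n=\mathbb Ee_n/\mathbb E\gamma$ of a channel is independent of $p$, and the loads average to $1/\alpha$. An array is *homogeneous* if all loads are equal. It has *no dominant ligand* if $\max_iv_i=o(p_-\sum_iv_i)$, so that each potency is negligible compared with the mean threshold.

**Theorem 4.** *Consider the sharp gain, $\alpha>1$, and arrays without dominant ligands, under (A) and (B) and with $R\ge2$.*

*(a) For each $\delta>0$, uniformly over channels with $u_n\le1-\delta$,*

$$\int_{p_-}^{p_+}\mathbb P(a_n=1)\,\frac{dp}{p}\;\le\;\ln\frac1{1-u_n}+o(1).\tag{7}$$

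*(b) Homogeneous arrays satisfy*

$$\frac{\bar I}{N}\le\bar H\!\left(\frac{1}{\ln R}\ln\frac{\alpha}{\alpha-1}\right)+o(1).\tag{8}$$

*(c) If $R\to\infty$ and $\bar I/N\to1/\alpha$, the empirical distribution of the loads converges weakly to the law with mass $1/\alpha$ at $1$ and mass $1-1/\alpha$ at $0$.*

Equation 7 depends on the sensitivities only through the load. A receptor can shift its activity between odor sizes, but cannot exceed this total.

The effect appears at finite $R$. For $\alpha=2$ and $R=1000$, Eq. 8 allows fewer than $0.48$ bits per channel. The heterogeneous array that we construct for Theorem 3, which has no dominant ligand, reaches $0.5$. As $R$ grows, the first bound tends to zero while the second value stays fixed.

## IV. Discussion

We determined how much information large, globally inhibited arrays of linear receptors can transmit. Large odors are not intrinsically hard to encode: with a sharp threshold, an array tuned to their size transmits at least $\min\{1,1/\alpha\}$ bits per channel. The fundamental difficulty is variation in size.

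This clarifies the two proposals of Ref. [3]. Equal use of all channels is not a general property of optimal arrays. In the setting of Theorem 4(c), a fraction $1-1/\alpha$ of the channels is nearly silent, which lowers the mean excitation enough to place the others at the threshold. The proposed need for a further mechanism, on the other hand, holds for every smooth gain, in the sense of Eq. 6. Replacing a noisy gain by a sharp threshold thus changes the answer qualitatively.

A simple further mechanism does suffice. Suppose the circuit subtracts the mean excitation and divides by the standard deviation across channels, as in the z-score description of glomerular patterns [13]. Then one array keeps a positive information per channel across sizes for every continuous, non-constant gain, see SI.

Our upper bounds also cover correlated odors formed by mixing sources with fixed ligand profiles, provided the sources obey the statistics of Sec. II. Indeed, the sensitivities to the sources again form a non-negative matrix. The bounds do not cover saturating receptors, negative sensitivities, or temporal codes. They also concern only the leading order in $N$, so zero capacity means $o(N)$ bits, which may suffice for particular tasks. Finally, our bound for smooth gains decreases only with $\ln R$, and a steep gain may work well over the range of sizes that an animal meets.

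## Supporting Information

### S1. Separating the most potent ligands

The function $\bar H$ is concave, non-decreasing, and subadditive. The function $\hat h$ is bounded, concave, and non-decreasing, and it is continuous on $(0,\infty)$.

We use the metric $d(x,y)=|(1+x)^{-1}-(1+y)^{-1}|$, for which smooth gains are uniformly continuous. It satisfies $d(x,y)\le\min\{1,|x-y|\}$ and $d(x,y)\le\frac14|\ln(x/y)|$.

For $X\in\mathcal X$, let $\Lambda$ be $\lambda$ times the law of $w_1\chi_1$, and define the truncated mean $\xi=b+\int_{y\le1}y\,\Lambda(dy)\le\mathbb EX$. Then

$$\mathbb E\min\{1,(X-\xi)^2\}\le\int\min\{1,y^2\}\,\Lambda(dy).\tag{S1}$$

Indeed, a summand exceeds $1$ with probability at most $\Lambda((1,\infty))$, and the sum of the other summands has variance $\int_{y\le1}y^2\Lambda(dy)$.

The next lemma splits the ligands by potency. Similar splittings of weights are standard for linear threshold functions [14].

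**Lemma 1.** *Let $0<\varepsilon\le\frac12$, $R_0\ge1$, and $R_0p\le\frac12$, and fix any matrix $S$. For $t\in[1,R_0]$, consider odors with presence probability $tp$. There are a discrete function $Z$ of $\boldsymbol c$, random variables $X_n$ coupled with $\boldsymbol c$, and functions $\xi_n\ge0$ of $Z$, such that:*

1. *$H(Z)\le B\ln(1/p)$, where $B$ depends only on $\varepsilon$, $R_0$, and the law of $\chi$.*
2. *Given $Z$, each $X_n$ has a law from $\mathcal X$, with $\xi_n\le\mathbb E[X_n|Z]$ and $\frac1N\sum_n\mathbb E[X_n|Z]\le1/\alpha$.*
3. *$\frac1N\sum_n\mathbb E\,d(x_n,X_n)\le2\varepsilon+R_0p/\alpha$.*
4. *The function $D(t)=\frac1N\sum_n\mathbb E\min\{1,(X_n-\xi_n)^2\}$ satisfies $\int_1^{R_0}D(t)\,dt/t\le2/\alpha$.*

*Proof.* Order the ligands so that $v_1\ge v_2\ge\dots$, and set

$$K=5m/\varepsilon^3,\qquad k=\min\{L,\lceil K/p\rceil\},\qquad V=\sum_{i>k}v_i .$$

These numbers do not depend on $t$. For $i\le k$, let $\tilde c_i$ be $c_i$ rounded down to an integer power of $e^\varepsilon$, with zero left unchanged. Put $Z=(\tilde c_i)_{i\le k}$.

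The integer $\lfloor\varepsilon^{-1}\ln\chi\rfloor$ has finite absolute mean, and hence finite entropy $H_\varepsilon$. Therefore

$$H(Z)= k\,[H_2(tp)+tpH_\varepsilon]\le(K+1)R_0\,[\log_2(e/p)+H_\varepsilon],$$

which proves claim 1.

Define $\tilde\gamma=\sum_{i\le k}v_i\tilde c_i+tpV$. We show that, with probability at least $1-\varepsilon$,

$$\Big|\sum_{i>k}v_ic_i-tpV\Big|\le\varepsilon\tilde\gamma .\tag{S2}$$

This is trivial if $V=0$. Otherwise $k<L$, so $\sum_{i\le k}c_i$ has mean $ktp\ge K$ and variance at most $m\,ktp$. By Chebyshev's inequality, this sum is at least $K/2$ except with probability $4m/K$. In that case, $T=\sum_{i\le k}\tilde c_i\ge K/4$, and so

$$\tilde\gamma^2\ge(v_kT+tpV)^2\ge4v_kT\,tpV\ge Kv_k\,tpV .$$

The sum in Eq. S2 is independent of $Z$ and has variance at most $m\,v_k\,tpV$. Thus, Eq. S2 fails with probability at most $4m/K+m/(\varepsilon^2K)\le\varepsilon$.

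If $\tilde\gamma=0$, all excitations vanish and we set $X'_n=X_n=\xi_n=0$. Otherwise, let

$$X_n'=\frac1{\tilde\gamma}\Big(\sum_{i\le k}S_{ni}\tilde c_i+\sum_{i>k}S_{ni}c_i\Big).$$

When Eq. S2 holds, $\gamma/\tilde\gamma$ lies in $[1-\varepsilon,e^\varepsilon+\varepsilon]\subset[e^{-2\varepsilon},e^{2\varepsilon}]$. Then $x_n$ and $X_n'$ agree within a factor $e^{3\varepsilon}$. Hence $\mathbb E\,d(x_n,X_n')\le2\varepsilon$.

Bernoulli and Poisson variables of the same mean $q$ can be coupled with mean absolute difference $2(e^{-q}-1+q)\le q^2$. Independently for each $i>k$, we can therefore couple $c_i$ with a sum $c_i^*$ of a Poisson$(tp)$ number of copies of $\chi$, such that $\mathbb E|c_i-c_i^*|\le(tp)^2$.

Define $X_n$ by using $c_i^*$ in place of $c_i$ in $X_n'$, and let $\xi_n$ be its truncated mean given $Z$. Claim 2 follows from $\frac1N\sum_nS_{ni}=v_i/\alpha$. Since $\tilde\gamma\ge tpV$, we also have $\frac1N\sum_n\mathbb E|X_n-X_n'|\le tp/\alpha$, which gives claim 3.

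For claim 4, we may assume $V>0$, as $D=0$ otherwise. Equation S1 and $\tilde\gamma\ge tpV$ give

$$\frac{D(t)}t\le\frac pN\sum_n\sum_{i>k}\mathbb E\min\Big\{1,\Big(\frac{S_{ni}\chi}{tpV}\Big)^2\Big\}.$$

Since $\int_0^\infty\min\{1,z^2/t^2\}\,dt=2z$, the right side integrates over $(0,\infty)$ to $\frac{2}{NV}\sum_n\sum_{i>k}S_{ni}=2/\alpha$. ∎

### S2. Upper bounds on the information

Let $J(Y|Z)$ denote $J$ evaluated on the conditional law of $Y$ given $Z$.

**Lemma 2.** *Let $Z$ be a discrete function of $\boldsymbol c$, and let $Y_n\ge0$ satisfy $\frac1N\sum_n\mathbb E\,d(x_n,Y_n)\le\eta$. For a smooth gain,*

$$I\le H(Z)+\sum_n\mathbb E\,J(Y_n|Z)+N\omega(\eta).\tag{S3}$$

*Here, $\omega$ is concave and non-decreasing, tends to zero at zero, and depends only on $|A|$ and a modulus of continuity of $G$. For the sharp gain and any $0<\delta<1$,*

$$I\le H(Z)+\sum_n\mathbb E\,\bar H\big(\mathbb P(Y_n>1-\delta\,|\,Z)\big)+N\bar H(4\eta/\delta).\tag{S4}$$

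*Proof.* We have $H(\boldsymbol a)\le H(Z)+\sum_nH(a_n|Z)$ and $H(\boldsymbol a|\boldsymbol c)=\sum_n\mathbb EH(G(x_n))$. Hence

$$I\le H(Z)+\sum_n\mathbb EJ(x_n|Z).$$

For a smooth gain, choose concave moduli of continuity $\omega_G$ for $G$ and $\omega_H$ for the entropy on the simplex. Jensen's inequality gives Eq. S3 with $\omega=2\,\omega_H\circ\omega_G$.

For the sharp gain, $x_n>1$ implies that $Y_n>1-\delta$ or $d(x_n,Y_n)\ge\delta/4$. Markov's inequality and the subadditivity and concavity of $\bar H$ give Eq. S4. ∎

**Upper bound in Theorem 1.** Use Lemma 1 with $R_0=1$ and Lemma 2 with $Y_n=X_n$. By (A), $H(Z)=o(N)$, and we may take $\eta=3\varepsilon$ for large $N$.

For a smooth gain, $J(X_n|Z)\le\hat h(\mathbb E[X_n|Z])$. By concavity,

$$I/N\le\hat h(1/\alpha)+\omega(3\varepsilon)+o(1)$$

uniformly in $S$. Now let $\varepsilon\to0$.

For the sharp gain, note first that $h(u)=1$ for $u>1$. To see this, take $b=1$, $\lambda=\ln2$, and small $w_j$ in Eq. 3. We claim that

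$$\bar H\big(\mathbb P(X>1)\big)\le h(\mathbb EX)\qquad\text{for all }X\in\mathcal X .$$

This is immediate if $\mathbb P(X>1)\le\frac12$ or $b>1$. Otherwise, we lower $\lambda$ continuously until the probability equals $\frac12$, which also lowers the mean. Applying the claim to $X_n/(1-\delta)$ in Eq. S4 gives

$$\frac IN\le\hat h\Big(\frac1{\alpha(1-\delta)}\Big)+\bar H(12\varepsilon/\delta)+o(1).$$

Let $\varepsilon\to0$ and then $\delta\to0$. ∎

**Upper bounds in Theorem 3.** Fix $R_0>1$ and divide $[p_-,p_+]$ into consecutive windows $[p,R_0p]$ and a shorter remainder. The remainder has vanishing weight in Eq. 2 and can be ignored, since $I\le N\log_2|A|$.

In each window, apply Lemma 1 and then Lemma 2 with $Y_n=\xi_n$. For large $N$, we may take $\eta(t)=3\varepsilon+\sqrt{D(t)}$. By claim 4, its average over $\ln t$ is at most

$$\eta_0=3\varepsilon+\sqrt{2/(\alpha\ln R_0)} .$$

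Moreover, $H(Z)\le B\ln(1/p_-)=o(N)$, uniformly over windows and matrices.

Given $Z$, each $\xi_n$ is constant. For a smooth gain, this means $J(\xi_n|Z)=0$, so $\bar I/N\le\omega(\eta_0)+o(1)$.

For the sharp gain, $\bar H(\mathbb P(\xi_n>1-\delta|Z))$ is the indicator of $\xi_n>1-\delta$, which is at most $\xi_n/(1-\delta)$. Claim 2 then gives

$$\frac{\bar I}N\le\frac1{\alpha(1-\delta)}+\bar H(4\eta_0/\delta)+o(1).$$

Let $\varepsilon\to0$ and $R_0\to\infty$, and then $\delta\to0$. Together with $I\le N$ for the sharp gain, this proves both upper bounds.

Finally, a size-dependent strength $\alpha(s)$ is equivalent to a fixed strength $\alpha$ with the gain $x\mapsto G(\theta x)$, where $\theta=\alpha/\alpha(s)$. Since $d(\theta x,\theta y)\le\max\{\theta,1/\theta\}\,d(x,y)$, these gains share a modulus of continuity. The same proof thus applies. ∎

### S3. Arrays that attain the bounds

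We show that each new random row gives an output that is almost independent of the previous outputs. The proof uses the standard device of comparing two samples from the posterior, cf. Ref. [10].

For two jointly distributed odors $\boldsymbol c,\boldsymbol c'$, each with the law of Sec. II, let $O$ be the set of shared ligands. We call a sequence of such pairs *nearly disjoint* if $\mathbb E|O|=o(s)$.

**Lemma 3.** *Assume (A) and (B). Let $W_1,\dots,W_M$, with $M\le N$, be random rows that are independent of each other and of $\boldsymbol c$, and that have at most two distinct laws. Given the rows and the odor, draw $y_n\in A$ independently from probability vectors $\Phi(W_n,\boldsymbol c)$. Suppose that each row law has a probability vector $q_n$ such that*

$$\mathbb E\,\Phi_a(W_n,\boldsymbol c)\to q_n(a),\qquad\mathbb E\big[\Phi_a(W_n,\boldsymbol c)\Phi_a(W_n,\boldsymbol c')\big]\to q_n(a)^2\tag{S5}$$

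*for all $a\in A$ and all nearly disjoint pairs independent of $W_n$. Then $H(\boldsymbol y|W)=\sum_nH(q_n)+o(N)$.*

*Proof.* Let $F=(W_j,y_j)_{j<n}$. Draw $\boldsymbol c'$ from the law of $\boldsymbol c$ given $F$, conditionally independently of everything else. With $\pi_i=\mathbb P(c_i>0|F)$, we have $\mathbb E|O|=\sum_i\mathbb E\pi_i^2$.

Let $\mathrm{kl}$ be the binary relative entropy in nats. The ligands are independent of each other and of the rows, so

$$\sum_i\mathbb E\,\mathrm{kl}(\pi_i\|p)\le I(\boldsymbol c;F)\ln2\le N\ln|A| .$$

Put $\kappa=\frac12\ln(1/p)-1$. Since $\mathrm{kl}(\pi\|p)\ge\pi\ln(\pi/p)-\pi$, treating $\pi\le\sqrt p$ and $\pi>\sqrt p$ separately gives $\pi^2\le\pi\sqrt p+\mathrm{kl}(\pi\|p)/\kappa$. Hence, uniformly in $n$,

$$\mathbb E|O|\le s\sqrt p+N\ln|A|/\kappa=o(s).$$

The law of $y_n$ given $(F,W_n)$ is $Q_n=\mathbb E[\Phi(W_n,\boldsymbol c)|F,W_n]$. Because $W_n$ is independent of $(F,\boldsymbol c,\boldsymbol c')$, the first two moments of $Q_n(a)$ are the expectations in Eq. S5. Thus, $Q_n-q_n\to0$ in mean square, uniformly in $n$. The chain rule $H(\boldsymbol y|W)=\sum_n\mathbb EH(Q_n)$ completes the proof. ∎

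We also use a consequence of Fano's inequality. If $\boldsymbol a$ and $\boldsymbol y$ can be coupled to differ in $o(N)$ positions on average, then $H(\boldsymbol a|\boldsymbol y)$ and $H(\boldsymbol y|\boldsymbol a)$ are $o(N)$. The two vectors then carry the same information up to $o(N)$.

**Lower bound in Theorem 1.** Fix $\varepsilon>0$. By the definition and continuity of $\hat h$, there are $X^{(1)},X^{(2)}\in\mathcal X$ and weights $\theta,1-\theta$ for which the weighted mean is below $1/\alpha$ and the weighted information exceeds $C(\alpha)-\varepsilon$.

For the sharp gain, we may assume that neither variable has an atom at $1$. Indeed, $\mathbb P(\rho X>1)\to\mathbb P(X>1)$ as $\rho\uparrow1$, and only countably many $\rho$ produce such an atom.

Assign the two types to the rows $n<N$ in these proportions, up to rounding. For a row whose type has the parameters of Eq. 3, set

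$$S_{ni}=b/s+\beta_{ni}w_{ni},\tag{S6}$$

with independent $\beta_{ni}\sim\text{Bernoulli}(\lambda/s)$ and independent copies $w_{ni}$ of $w_1$. Averaged over the matrix and the odor, $\mathbb Ee_n=\mathbb EX$. Give the last row a constant value such that $\mathbb E\gamma=1$. This value is non-negative for large $N$.

Then $\mathbb E[\gamma|\boldsymbol c]=\sum_ic_i/s$ and $\mathbb E\operatorname{var}(\gamma|\boldsymbol c)=O(1/N)$, so $\gamma\to1$ in probability. The number of present ligands with $\beta_{ni}=1$ is binomial with parameters $L$ and $\lambda/L$, so $e_n\to X$ in law. Since $G$ is almost surely continuous at $X$, we may replace $a_n$ by $y_n\sim G(e_n)$ and drop the last channel, at a cost of $o(N)$ bits.

It remains to check Eq. S5 with $q_n=\mathbb EG(X)$. Apply two independent rows of the same type to one odor. The expected number of present ligands selected by both is $\lambda^2/s\to0$. By the Poisson limit of the multinomial distribution, the two excitations converge jointly to independent copies of $X$. It follows that $\phi(\boldsymbol c)=\mathbb E[G_a(e_n)|\boldsymbol c]$ converges to $q_n(a)$ in mean square.

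For a nearly disjoint pair, resample the row on $O$ before applying it to $\boldsymbol c'$. This changes the excitation with probability at most $2\lambda\,\mathbb E|O|/s\to0$. It also makes the two excitations independent given $(\boldsymbol c,\boldsymbol c')$. The second expectation in Eq. S5 is therefore $\mathbb E[\phi(\boldsymbol c)\phi(\boldsymbol c')]+o(1)$, which tends to $q_n(a)^2$.

Lemma 3 and $H(\boldsymbol y|\boldsymbol c,S)=\sum_n\mathbb EH(G(e_n))$ show that the ensemble average of $I/N$ tends to $\theta J(X^{(1)})+(1-\theta)J(X^{(2)})$. Some matrix does at least as well as the average. ∎

**Lower bound in Theorem 3.** Let $M=\min\{N,\lfloor N/\alpha\rfloor\}-1$. Take independent standard normal variables $W_{ni}$ for $n\le M$, and put $\rho=1/(N\max|W_{ni}|)$. Define

$$S_{ni}=\begin{cases}1+\rho W_{ni}&n\le M,\\0&M<n<N,\\N/\alpha-\sum_{j\le M}S_{ji}&n=N.\end{cases}\tag{S7}$$

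All entries are non-negative and $v_i=1$. Thus, $\gamma=\sum_ic_i$, and a channel $n\le M$ is active exactly when $g_n=W_n\cdot\boldsymbol c/|\boldsymbol c|>0$. The event $\boldsymbol c=0$ has vanishing probability and can be ignored.

For a nearly disjoint pair and any $z>0$,

$$\mathbb E\,\boldsymbol c\cdot\boldsymbol c'\le z^2\,\mathbb E|O|+2s\,\mathbb E[\chi^2;\chi>z].$$

Hence $\mathbb E\,\boldsymbol c\cdot\boldsymbol c'=o(s)$, while $|\boldsymbol c|^2/s$ and $|\boldsymbol c'|^2/s$ tend to $m$ in probability. Given the pair, $g_n$ and $g_n'$ are jointly normal with unit variances, and their correlation thus tends to zero in probability. Their joint law converges in total variation to that of independent normal variables. This proves Eq. S5 for any measurable gain applied to $g_n$.

Lemma 3 now gives $\mathbb E_WI(p)\ge M-o(N)$. This holds along every sequence $p\in[p_-,p_+]$, and hence uniformly on the interval. Since the ensemble does not depend on $p$, averaging over sizes yields one matrix with $\bar I\ge M-o(N)$. ∎

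**Normalization by the standard deviation.** Use $S_{ni}=1+\rho W_{ni}$ for all $N$ rows, and apply a continuous gain $G$ on the real line to the z-scores of the excitations. These equal the z-scores of the $g_n$, which are independent standard normal variables given $\boldsymbol c\neq0$. Each z-score thus differs from $g_n$ by $o(1)$ in probability. The preceding argument gives a matrix with $\bar I/N\ge J(g)-o(1)$, where $g$ is standard normal. If $G$ is not constant, $J(g)>0$ by the strict concavity of entropy.

### S4. Evaluating the capacity

**Proof of Theorem 2(a).** The lower bound follows from $h\ge0$ and $h=1$ on $(1,\infty)$.

For the upper bound, we use the equal-means case of Ling's theorem [12, Theorem 1.1]. It states that a sum $X$ of $\ell$ independent non-negative variables, each of mean $u/\ell$ with $u<1$, satisfies

$$\mathbb P(X<1)\ge\min_{0\le j<\ell}\Big(1-\frac{u/\ell}{1-ju/\ell}\Big)^{\ell-j}.$$

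Every $X\in\mathcal X$ of mean $u<1$ is such a sum for each $\ell$. As $\ell\to\infty$, the right side tends to

$$\min_{0\le z\le u}\exp\Big(-\frac{u-z}{1-z}\Big)=e^{-u}.$$

Hence $h(u)\le\bar H(1-e^{-u})$ for $u<1$, and this is trivial for $u\ge1$. The bound is concave in $u$, so it also holds for $\hat h$. For $\chi=1$, it is approached by taking $b=0$, a constant $w\downarrow1$, and $\lambda=\min\{u/w,\ln2\}$.

Now let $\ln\chi$ be normal with standard deviation $\tau$. Under the law weighted by $\chi$, it is again normal with the same standard deviation, so its density is at most $1/(\tau\sqrt{2\pi})$. For every $w>0$,

$$\mathbb E\min\{1,(w\chi)^2\}=w\,\mathbb E\big[\chi e^{-|\ln(w\chi)|}\big]\le\frac{2w}{\tau\sqrt{2\pi}}\le\frac w\tau .$$

By Eq. S1, $\mathbb EX\le1-\delta$ then implies $\mathbb P(X>1)\le1/(\tau\delta^2)$. Thus, for all $u$,

$$h(u)\le\frac u{1-\delta}+\bar H\Big(\frac1{\tau\delta^2}\Big).$$

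This affine bound also holds for $\hat h$. Let $\tau\to\infty$ and then $\delta\to0$, and use $\hat h\le1$. ∎

### S5. Identifying the ligands of an odor

**Proof of Theorem 2(b).** The assumptions imply (A). If a decoder makes $\varepsilon s$ errors on average, with $\varepsilon\to0$, then independence of the ligands and Fano's inequality give

$$I\ge L\,[H_2(p)-\bar H(\varepsilon p)]=(1-o(1))\,s\log_2(1/p).$$

The upper bound in Theorem 1 then forces $r\le C(\alpha)$.

For $r<C(\alpha)$, we adapt the usual union bound for random group tests [9]. Choose $w>1$ and $\lambda\le\ln2$ with $w\lambda<1/\alpha$ and $H_2(e^{-\lambda})>r$. Use Eq. S6 with $b=0$ and $w_{ni}=w$, and choose the last row as before. With probability tending to one, $0<\gamma<w$. A channel $n<N$ is then active exactly when it binds a present ligand.

The decoder returns any set of at most $s+s^{2/3}$ ligands that explains the activities by this rule, or the empty set if there is none. With probability tending to one, the true set $\mathcal T$ has size within $s^{2/3}$ of $s$ and is such a candidate. We condition on a true set of this size.

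For $\mathcal D\subseteq\mathcal T$ with $|\mathcal D|=\theta s$, let $n_{\mathcal D}$ count the channels that bind no ligand of $\mathcal T\setminus\mathcal D$. Since $N/s\to\infty$, Hoeffding's inequality and a union bound over the $2^{|\mathcal T|}$ subsets give

$$n_{\mathcal D}/N=e^{-\lambda(1-\theta)}+o(1)$$

for all $\mathcal D$ simultaneously, with probability tending to one. We also condition on columns in $\mathcal T$ for which this holds.

A candidate $(\mathcal T\setminus\mathcal D)\cup\mathcal B$, with $\mathcal B$ disjoint from $\mathcal T$, has $|\mathcal B|\le\theta s+2s^{2/3}$. With $z=(1-\lambda/s)^{|\mathcal B|}$, it binds the same channels as $\mathcal T$ with probability

$$z^{n_\emptyset}(1-z)^{n_{\mathcal D}-n_\emptyset}\le2^{-n_{\mathcal D}H_2(n_\emptyset/n_{\mathcal D})}=2^{-N[f(\theta)+o(1)]}.$$

Here, $f(\theta)=e^{-\lambda}\psi(\lambda\theta)$ and $\psi(y)=e^yH_2(e^{-y})$. We have $\psi(0)=0$, and $\psi'(y)\ln2=\sum_{j\ge1}e^{-(j-1)y}/j$ is decreasing. Thus, $f$ is concave, and $f(\theta)\ge\theta H_2(e^{-\lambda})-o(1)$ for the relevant values $\theta\le1+o(1)$.

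Fix $\theta_0>0$. For each $\mathcal D$ with $\theta\ge\theta_0$, there are at most $2^{N[\theta r+o(1)]}$ choices of $\mathcal B$. There are $2^{o(N)}$ choices of $\mathcal D$. The probability that any of these candidates survives is therefore at most

$$2^{-N[\theta_0(H_2(e^{-\lambda})-r)-o(1)]}\to0 .$$

With probability tending to one, the decoder thus makes at most $2\theta_0s+2s^{2/3}$ errors. It never makes more than $|\mathcal T|+2s$. Since $\theta_0$ is arbitrary, the expected number of errors is $o(s)$. ∎

### S6. Activity integrated over odor sizes

Let $Y(t)$ be a compound Poisson process with non-negative jumps and $\mathbb EY(1)=u<1$, and let $\Sigma=\sup_{t\ge0}(Y(t)-t)$. We use two classical results. The ballot theorem [15] gives $\mathbb P(\Sigma=0)=1-u$. The continuous-time form of Spitzer's identity [16, Chapter VI] gives, for $z>0$,

$$\mathbb Ee^{-z\Sigma}=\exp\Big(-\int_0^\infty\mathbb E\big[1-e^{-z(Y(t)-t)^+}\big]\frac{dt}t\Big).$$

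Letting $z\to\infty$ yields

$$\int_0^\infty\mathbb P\big(Y(t)>t\big)\frac{dt}t=\ln\frac1{1-u}.\tag{S8}$$

**Proof of Theorem 4.** Rescale $S$ so that $\sum_iv_i=1$. Then $\mathbb E\gamma=p$ and $u_n=\sum_iS_{ni}$. For fixed small $\varepsilon>0$, Chebyshev's inequality gives

$$\int_{p_-}^{p_+}\mathbb P\big(\gamma<(1-\varepsilon)p\big)\frac{dp}p\le\frac{m\max_iv_i}{\varepsilon^2p_-}\to0 .$$

Let $Y$ be the process in which each ligand $i$ arrives at rate $1+p_+$, and each arrival adds an independent copy of $S_{ni}\chi/(1-\varepsilon)$. For $p\le p_+\le\frac12$, we have $1-e^{-(1+p_+)p}\ge p$. Hence $Y(p)$ stochastically dominates $e_n/(1-\varepsilon)$, and

$$\mathbb P(a_n=1)\le\mathbb P\big(Y(p)>p\big)+\mathbb P\big(\gamma<(1-\varepsilon)p\big).$$

Apply Eq. S8 with $u=(1+p_+)u_n/(1-\varepsilon)$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (a).

Part (b) follows from (a), the bound $I(p)\le\sum_n\bar H(\mathbb P(a_n=1))$, and Jensen's inequality.

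For (c), the same bound shows that the channels with $u_n\le1-\delta$ contribute $o(N)$ in total. Every other channel contributes at most one bit. For each $\delta>0$, the fraction of loads above $1-\delta$ is thus at least $1/\alpha-o(1)$.

The empirical distributions of the loads have mean $1/\alpha$ and are therefore tight. Every limit has mean at most $1/\alpha$ and mass at least $1/\alpha$ on $[1,\infty)$. The only such law on $[0,\infty)$ is the one stated. ∎

## References

1. S. R. Olsen, V. Bhandawat, and R. I. Wilson, *Divisive normalization in olfactory population codes*, Neuron **66**, 287 (2010).
2. T. Weiss et al., *Perceptual convergence of multi-component mixtures in olfaction implies an olfactory white*, Proc. Natl. Acad. Sci. USA **109**, 19959 (2012).
3. D. Zwicker, *Normalized neural representations of natural odors*, arXiv:1608.01179 (2016).
4. A. Koulakov, A. Gelperin, and D. Rinberg, *Olfactory coding with all-or-nothing glomeruli*, J. Neurophysiol. **98**, 3134 (2007).
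5. D. Zwicker, A. Murugan, and M. P. Brenner, *Receptor arrays optimized for natural odor statistics*, Proc. Natl. Acad. Sci. USA **113**, 5570 (2016).
6. S. Qin, Q. Li, C. Tang, and Y. Tu, *Optimal compressed sensing strategies for an array of nonlinear olfactory receptor neurons with and without spontaneous activity*, Proc. Natl. Acad. Sci. USA **116**, 20286 (2019).
7. T. Teşileanu, S. Cocco, R. Monasson, and V. Balasubramanian, *Adaptation of olfactory receptor abundances for efficient coding*, eLife **8**, e39279 (2019).
8. D. Zwicker, *Primacy coding facilitates effective odor discrimination when receptor sensitivities are tuned*, PLoS Comput. Biol. **15**, e1007188 (2019).
9. M. Aldridge, O. Johnson, and J. Scarlett, *Group testing: an information theory perspective*, arXiv:1902.06002.
10. J. Niles-Weed and I. Zadik, *It was "all" for "nothing": sharp phase transitions for noiseless discrete channels*, arXiv:2102.12422.
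11. N. H. Bshouty, T.-M. Cheung, G. Harcos, H. Hatami, and A. Ostuni, *A tight lower bound on non-adaptive group testing estimation*, Discrete Appl. Math. (2025).
12. Z. Ling, *On Samuels' conjecture*, arXiv:2608.18392 (2026).
13. T. A. Cleland, B. A. Johnson, M. Leon, and C. Linster, *Relational representation in the olfactory system*, Proc. Natl. Acad. Sci. USA **104**, 1953 (2007).
14. R. A. Servedio, *Every linear threshold function has a low-weight approximator*, Comput. Complexity **16**, 180 (2007).
15. L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes* (Wiley, 1967).
16. J. Bertoin, *Lévy Processes* (Cambridge University Press, 1996).
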